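# When Can the Standard Errors of Quantile Factors Be Estimated?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variance of an estimated factor depends on cross-sectional covariances of the idiosyncratic scores that estimation removes from the residuals. Existing standard errors recover them from an ordering of the units or from sparsity. This paper determines when such restrictions are needed in approximate quantile factor models with time-invariant score covariances and $N\asymp T$. The answer depends on how the error densities move over time. I characterize the linear functionals of the variance that can be estimated under dense weak dependence, and give one estimator that is consistent for all of them. With one factor, three distinct volatility profiles are necessary and sufficient. In a generic linear location-scale model with two or more factors, the whole variance is estimable, and valid confidence intervals need neither an ordering nor sparsity. Every other functional requires a restriction on the dependence: thresholding works when each unit has slightly fewer than $\sqrt T$ correlated neighbors, and no estimator works with order $\sqrt{T\log T}$ neighbors. The lower bound also applies to the mean factor model.

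## 1 Introduction

Approximate factor models allow the idiosyncratic errors to be weakly correlated across units. Such correlation leaves the rate of convergence unchanged but enters the asymptotic variance of the factors (Bai, 2003). That variance is hard to estimate, because the residuals at every date are orthogonal to the estimated loadings, so its natural sample analogue is zero. Bai and Ng (2006) therefore use a small subsample of units, which must be representative of the panel. Gonçalves and Perron (2020) assume that the error covariance matrix is sparse and threshold it, following Bickel and Levina (2008) and Fan, Liao and Mincheva (2013).

The same problem arises in the quantile factor model of Chen, Dolado and Gonzalo (2021, henceforth CDG). Liu (2026) shows that their estimator, quantile factor analysis (QFA), is consistent under a concentration condition that permits every pair of units to be correlated. The standard errors in that paper, however, require a bounded number of dependent neighbors per unit. Its application also shows the distortion caused by estimation. At the central quantiles of FRED-MD, the thresholded standard errors of the factors are typically 0.58 to 0.85 times those computed under independence. Liu cannot determine how much of this reflects negative dependence in the errors, and leaves a correction as an open problem.

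Can dependence in the errors be separated from dependence created by estimation? Estimating the factor at date $t$ perturbs the scores along the loadings *weighted by the error densities at that date*. When relative volatilities change, this direction moves. The covariance of the true scores depends only on the copula of the errors and need not move. Information lost at one date can then be recovered at others.

*Contribution.* The paper has three main results.

First, it defines a subspace $\mathcal N$ of symmetric matrices, determined by the loadings and the densities, and constructs a variance estimator that is consistent in every direction orthogonal to $\mathcal N$ (Theorem 1). No ordering or sparsity is used. With one factor, $\mathcal N=\{0\}$ if and only if there are at least three volatility profiles (Proposition 1).

Second, it obtains asymptotically exact confidence intervals for the factors at any given date (Theorem 2). They cover, for example, all Gaussian copulas whose eigenvalues are bounded away from zero and infinity.

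Third, it proves the converse (Theorem 3). In any other direction no estimator is uniformly consistent, even if the errors are Gaussian, serially independent, and have only order $\sqrt{T\log T}$ neighbors per unit. Thresholding reaches this boundary up to logarithmic factors (Proposition 3). To my knowledge, neither the characterization nor the sparsity boundary was previously known.

Several ingredients have precedents. Changes in volatility identify structural coefficients in Sentana and Fiorentini (2001) and Rigobon (2003). Inverting the map from error covariances to residual covariances goes back to Rao (1970); see also Cattaneo, Jansson and Newey (2018). The density estimator is the difference quotient of Hendricks and Koenker (1992), and Chen and Feng (2026) also use a quantile factor structure to estimate densities. He et al. (2020) derive expansions of unsmoothed factor estimators when one dimension of the panel dominates. The lower bound uses moment matching, as in Cai and Low (2011), and is related to the estimation of a null location in Cai and Jin (2010) and Kotekal and Gao (2024).

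Section 2 presents the model, the identification condition and the estimator. Section 3 states the results, and Section 4 concludes. All proofs are in Appendix A.

## 2 The Quantile Factor Model

### 2.1 Model

Fix $\tau\in(0,1)$. For $i\le N$ and $t\le T$, let
$$
x_{it}=\lambda_{0i}'f_{0t}+u_{it},\qquad P(u_{it}\le0)=\tau .
$$
The $r$-dimensional loadings and factors are nonrandom and form the rows of $\Lambda_0$ and $F_0$. The number $r$ is known. Write $n=N+T$.

The scores are $\psi_{it}=\tau-\mathbb I\{u_{it}\le0\}$, with $\psi_t=(\psi_{1t},\dots,\psi_{Nt})'$. Let $d_{it}$ be the density of $u_{it}$ at zero, and let $D_t=\mathrm{diag}(d_{1t},\dots,d_{Nt})$. As in Proposition 6 of Liu (2026), the matrix $\Sigma=\mathbb E[\psi_t\psi_t']$ is assumed not to depend on $t$. This holds whenever the cross-sectional copula is constant over time, however the marginal distributions change.

The asymptotic variance of the estimated factor is $\Psi_t^{-1}\Omega\Psi_t^{-1}/N$, where
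$$
\Psi_t=\frac{\Lambda_0'D_t\Lambda_0}{N},\qquad \Omega=\frac{\Lambda_0'\Sigma\Lambda_0}{N}.
$$
Standard methods estimate $\Psi_t$. The object of this paper is $\Omega$.

### 2.2 The dependence induced by estimation

The following description motivates the estimator and is made precise in the appendix. To first order, estimating $f_{0t}$ replaces $\psi_t$ by
$$
\psi_t-D_t\Lambda_0(\Lambda_0'D_t\Lambda_0)^{-1}\Lambda_0'\psi_t .
$$
This vector is orthogonal to $\Lambda_0$, so the plug-in estimate of $\Omega$ degenerates. The subtracted term, however, lies in the column space of $D_t\Lambda_0$. Let $\Pi_t$ be the orthogonal projection onto that space, and let $P_t=I_N-\Pi_t$. Then $P_t\psi_t$ is unaffected, and date $t$ is informative about $P_t\Sigma P_t$. Averaging over dates gives $\mathcal A(\Sigma)$, where
$$
\mathcal A(S)=\frac1T\sum_{t=1}^TP_tSP_t .
$$
This is a self-adjoint operator on symmetric $N\times N$ matrices, with spectrum in $[0,1]$. The question is whether $\mathcal A(\Sigma)$ determines $\Omega$.

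### 2.3 Identification

To obtain an exact answer, let the loadings and densities have a limiting distribution.

**(V) Limiting design.** There are compact metric spaces $\mathcal U$ and $\mathcal S$, continuous functions $\lambda:\mathcal U\to\mathbb R^r$ and $d:\mathcal U\times\mathcal S\to(0,\infty)$, unit types $\xi_i\in\mathcal U$, states $s_t\in\mathcal S$, and matrices $H_n\to I_r$ such that
$$
\lambda_{0i}=H_n\lambda(\xi_i),\qquad d_{it}=d(\xi_i,s_t).
$$
The empirical distributions of the $\xi_i$ and the $s_t$ converge weakly to measures $\mu$ and $\nu$ with full support.

None of these objects is known to the econometrician, and $H_n$ only absorbs the normalization of the factors. I call $d(\cdot,s)$, taken up to a scalar multiple, the *volatility profile* in state $s$.

Let $\mathcal V_s\subset L^2(\mu)$ be spanned by the $r$ components of $d(\cdot,s)\lambda(\cdot)$, and let $P_s$ project onto its orthogonal complement. Call a symmetric Hilbert–Schmidt operator $S$ on $L^2(\mu)$ *invisible* if $P_sSP_s=0$ for every $s$. Let $M(S)$ be the $r\times r$ matrix with entries $\langle\lambda_j,S\lambda_l\rangle$, where $\lambda_j$ is the $j$th component of $\lambda$. Define
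$$
\mathcal N=\{M(S):S\text{ is invisible}\},\qquad
\mathcal N^\perp=\{W=W':\operatorname{tr}(WM)=0\text{ for all }M\in\mathcal N\}.
$$

### 2.4 The corrected estimator

Let $\mathcal C_l$ be the set of products $\Lambda F'$ in which $\Lambda$ and $F$ have $l$ columns and rows of norm at most $B$. Let $\widehat C(\tau',l)$ minimize $\sum_{i,t}\rho_{\tau'}(x_{it}-C_{it})$ over $\mathcal C_l$, where $\rho_{\tau'}(u)=u(\tau'-\mathbb I\{u\le0\})$. The estimator has four steps.

1. *Scores.* Write $\widehat C=\widehat C(\tau,r)=\widehat\Lambda\widehat F'$, normalized so that $\widehat F'\widehat F/T=I_r$ and $\widehat\Lambda'\widehat\Lambda$ is diagonal with decreasing entries. Column signs are aligned with those of $F_0$ by convention. Set $\widehat\psi_{it}=\tau-\mathbb I\{x_{it}\le\widehat C_{it}\}$.

2. *Densities.* Let $h=n^{-1/4}$, and let $k$ bound the number of factors at quantiles near $\tau$. Define $1/\widehat d_{it}$ as $[\widehat C(\tau+h,k)-\widehat C(\tau-h,k)]_{it}/(2h)$, clipped to $[1/\log n,\log n]$.

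3. *Projection.* Let $\widehat\Pi_t$ project onto the columns of $\widehat D_t\widehat\Lambda$, and define $\widehat P_t$ and $\widehat{\mathcal A}$ accordingly. Set $\widehat y_t=\widehat\psi_t-[\widehat\Pi_t\widehat\psi_t]$, where $[z]=z\min\{1,\log n/\|z\|\}$.

4. *Inversion.* For a ridge parameter $\epsilon>0$, set
$$
\widehat\Sigma=(\widehat{\mathcal A}+\epsilon)^{-1}\Big(\frac1T\sum_t\widehat y_t\widehat y_t'\Big),\qquad
\widehat\Omega=\frac{\widehat\Lambda'\widehat\Sigma\widehat\Lambda}{N}.
$$

Unless the truncation in step 3 binds, $\widehat y_t=\widehat P_t\widehat\psi_t$. The truncation guards against the few dates at which the density estimates may overfit.

## 3 Asymptotic Theory under Dense Dependence

### 3.1 Assumptions and consistency

The constants below do not depend on $i$, $t$, $N$ or $T$.

**B1 (Parameters).** $N/T$ is bounded away from zero and infinity. For some $b_0>0$, $\|\lambda_{0i}\|\le B-b_0$ and $\|f_{0t}\|\le B-b_0$. Moreover, $F_0'F_0/T=I_r$, and $\Lambda_0'\Lambda_0/N$ is diagonal and converges to a matrix with positive, strictly decreasing diagonal entries.

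**B2 (Densities).** The densities of the $u_{it}$ are uniformly bounded and uniformly Lipschitz, and the $d_{it}$ are bounded away from zero. For all $\tau'$ in a fixed neighborhood of $\tau$, the matrix $Q(\tau')$ of $\tau'$-quantiles of the $x_{it}$ belongs to $\mathcal C_k$.

**B3 (Dependence).**

(a) There is $p\ge1$ such that, for all $t$ and all measurable $g_i$ with $|g_i|\le1/p$,
$$
\log\mathbb E\exp\Big(\sum_i\big[g_i(u_{it})-\mathbb Eg_i(u_{it})\big]\Big)\le p\sum_i\mathbb Eg_i(u_{it})^2 .
$$

(b) The vectors $u_t$ have $\beta$-mixing coefficients $\beta(j)\le CN^{\varsigma}e^{-cj}$ for some $C,c>0$ and $\varsigma\ge0$.

(c) $\Sigma=\mathbb E[\psi_t\psi_t']$ does not depend on $t$.

Part (a) is a Bernstein form of Liu's concentration condition, imposed within each date. It allows all entries of $\Sigma$ to be nonzero. All three parts of B3 follow from the conditions of Liu's Proposition 6. The additional requirements here are (V) and the factor structure at neighboring quantiles in B2, which serves only to estimate the densities.

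**Theorem 1 (Consistency without sparsity).** *Suppose that B1–B3 and (V) hold, that $\epsilon\to0$, and that $\epsilon\ge n^{-1/50}$ for large $n$. Then $\widehat\Omega=O_P(1)$ and*
$$
\operatorname{tr}\big[W(\widehat\Omega-\Omega)\big]\to_p0\qquad\text{for every }W\in\mathcal N^\perp .
$$
*In particular, $\widehat\Omega-\Omega\to_p0$ if $\mathcal N=\{0\}$.*

The theorem holds along every sequence of models with a given design and given constants, so the convergence is uniform over such models. The choice $\epsilon=1/\log n$ is admissible. The theorem does not assert that $\widehat\Sigma$ is consistent, since a dense $N\times N$ matrix cannot be recovered from $T\asymp N$ dates.

### 3.2 The identification condition

**Proposition 1 (Three profiles).** *Suppose that B1 and (V) hold.*

*(a) If there are at most two volatility profiles, then $\mathcal N^\perp=\{0\}$.*

*(b) If $\dim(\mathcal V_{s}+\mathcal V_{s'}+\mathcal V_{s''})=3r$ for some states $s,s',s''$, then $\mathcal N=\{0\}$.*

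*(c) If $r=1$, then $\mathcal N=\{0\}$ if and only if three of the functions $d(\cdot,s)\lambda(\cdot)$ are pairwise nonproportional.*

The number three has a simple explanation. Under (b), any linear combination of the scores splits into three parts, and each of the three states hides only one part. Every pair of parts is therefore observed together in some state, which is all that a variance requires.

**Example 1 (Linear location-scale model).** Let $r\ge2$ and
$$
x_{it}=\alpha_i'f_t+(\eta_i'f_t)e_{it},
$$
where $\eta_i'f_t$ is positive and bounded away from zero. The $e_{it}$ have a common marginal law with $\tau$-quantile $e_\tau$ and a time-invariant copula. Take $\xi=(\alpha,\eta)$ and $s=f$. Then $\lambda=\alpha+e_\tau\eta$, and $d$ is proportional to $1/(\eta's)$.

Suppose that the support of $\mu$ has an interior point and that the support of $\nu$ contains pairwise nonproportional vectors $s^1,s^2,s^3$. If $\sum_jc_j'\lambda/(\eta's^j)$ vanishes on an open set of $(\lambda,\eta)$, then $\sum_jc_j/(\eta's^j)$ vanishes as a rational function of $\eta$. Its three poles are distinct, so every $c_j$ is zero. By Proposition 1(b), $\mathcal N=\{0\}$ at every quantile. One factor may be a constant, so the example includes unit effects combined with a single common factor that moves both location and scale.

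**Example 2 (A single scale factor).** In the Monte Carlo designs of Liu (2026), the scale of $u_{it}$ is the product of a unit term and a date term. There is one profile, so $\mathcal N^\perp=\{0\}$. By Theorem 3 below, weak dependence alone does not permit consistent standard errors in such designs.

### 3.3 Sufficient conditions for weak dependence

As in Bai (2003) and Liu (2026), normal approximations require a central limit theorem for the true scores.

**B4.** The smallest eigenvalue of $\Omega$ is bounded away from zero, and $(N\Omega)^{-1/2}\Lambda_0'\psi_t\to_dN(0,I_r)$ along every sequence of dates.

**Proposition 2.** *Condition B3(a) holds if, at every date, the errors have either (i) a dependency graph of bounded degree, or (ii) a Gaussian copula whose correlation matrix has bounded eigenvalues. In case (ii), suppose also that B1 holds, that the correlation matrix is constant over time, and that its eigenvalues are bounded away from zero. Then B3(c) and B4 hold as well.*

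Case (ii) includes spatial autoregressions on unknown networks and omitted weak factors. It does not require the correlations to be absolutely summable.

### 3.4 Asymptotic distribution

For inference at date $t$, I use a version of QFA that leaves out nearby dates. Compute the loadings $\check\Lambda$ as in step 1 after deleting the dates within $(\log n)^2$ of $t$. Let $\check f_t$ be the coefficient in the $\tau$-quantile regression of $x_{it}$ on $\check\lambda_i$, and set
$$
\check\Psi_t=\frac1{2Nh}\sum_i\mathbb I\{|x_{it}-\check\lambda_i'\check f_t|\le h\}\,\check\lambda_i\check\lambda_i',\qquad
\Psi(s)=\int d(\xi,s)\lambda(\xi)\lambda(\xi)'\,d\mu(\xi).
$$

**Theorem 2 (Feasible inference).** *Suppose that B4 and the conditions of Theorem 1 hold. Let $t=t_n$ satisfy $s_t\to s$, and let $c\ne0$ satisfy $\Psi(s)^{-1}cc'\Psi(s)^{-1}\in\mathcal N^\perp$. Then*
$$
\frac{\sqrt N\,c'(\check f_t-f_{0t})}{\big(c'\check\Psi_t^{-1}\widehat\Omega\check\Psi_t^{-1}c\big)^{1/2}}\to_dN(0,1).
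$$
*If $\mathcal N=\{0\}$, this holds for every $c\ne0$ and every sequence of dates.*

Lemma A.3 shows that the full-sample estimator $\widehat f_t$ has the same first-order expansion at all but a vanishing fraction of dates.

### 3.5 Optimality of the conditions

**Theorem 3 (Lower bound).** *Take a sequence of models satisfying B1, B2 and (V). Let $W\notin\mathcal N^\perp$ be symmetric, and let $c_0>0$. There are $\delta_0>0$ and sets of models $\mathcal M_n$ with the following properties.*

*(i) They satisfy B1–B3 with common constants, and (V) with the given $\lambda$, $d$, types and states.*

*(ii) The errors are Gaussian and independent over time. Their correlation matrix has eigenvalues in $[1/2,3/2]$ and at most $c_0\sqrt{n\log n}$ nonzero entries in each row.*

*(iii) With the infimum taken over all estimators,*
$$
\liminf_{n}\ \inf_{\widehat w}\ \sup_{\mathcal M_n}P\big(|\widehat w-\operatorname{tr}(W\Omega)|\ge\delta_0\big)\ge\frac13 .
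$$

The proof constructs a sparse random matrix $X$ such that the correlation matrices $I+X$ and $I-X$ cannot be reliably distinguished. Thus even the sign of the correction to the independence-based variance cannot be learned.

When $\tau=1/2$ and $d$ is constant, these are also mean factor models with homoskedastic errors. The same proof then shows that Bai's (2003) variance $\Lambda_0'\mathbb E[u_tu_t']\Lambda_0/N$ has no uniformly consistent estimator under (ii).

To see that the sparsity level is nearly sharp, let $\widehat\sigma_{ij}=T^{-1}\sum_t\widehat\psi_{it}\widehat\psi_{jt}$, and consider Liu's thresholded estimator computed from unsmoothed QFA,
$$
\widehat\Omega^{\rm thr}=\frac1N\sum_{i,j}\widehat\sigma_{ij}\,\mathbb I\{|\widehat\sigma_{ij}|>\omega\}\,\widehat\lambda_i\widehat\lambda_j'.
$$

**Proposition 3 (Thresholding).** *There is an absolute constant $C_0$ with the following property. Suppose that B1–B3 hold and that each row of $\Sigma$ has at most $m$ nonzero entries. If $\omega=n^{-1/2}(\log n)^{C_0}$ and $m\omega\to0$, then $\widehat\Omega^{\rm thr}-\Omega\to_p0$.*

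Together, the results give a dichotomy.

**Corollary 1.** *Consider the classes of models that satisfy B1–B3 with fixed constants and share a design (V). The functional $\operatorname{tr}(W\Omega)$ has a uniformly consistent estimator on every such class if and only if $W\in\mathcal N^\perp$. If $W\notin\mathcal N^\perp$ and the rows of $\Sigma$ are restricted to at most $n^\gamma$ nonzero entries, the same property holds for $\gamma<1/2$ and fails for $\gamma>1/2$.*

## 4 Conclusion

Whether the standard errors of quantile factors can be estimated under dense dependence is decided by the movement of the error densities. When the volatility profiles vary enough, the dependence induced by estimation can be removed without an ordering or sparsity. When they do not, a restriction on the dependence is unavoidable, and for sparsity restrictions the limit is about $\sqrt T$ neighbors per unit.

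The results have three limitations. Stability of $\Sigma$ over time is an identifying assumption. The sparsity boundary is located only up to logarithmic factors. Finally, Theorem 1 is a consistency result whose exponents are not optimized, and the finite-sample behavior of the estimator is not studied here.

## Appendix A: Notation and Proofs

### A.1 Notation and a maximal inequality

The symbols $\|\cdot\|$, $\|\cdot\|_{\rm op}$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ denote the Frobenius (or Euclidean), operator, nuclear and entrywise maximum norms. The trace inner product is $\langle\cdot,\cdot\rangle$, and $\circ$ is the entrywise product. The $N\times T$ matrices of scores and densities are $\psi$ and $d$. Constants $C$ and $c$ may change between uses.

I write $X\preceq a$, or $X=\widetilde O(a)$, if $|X|\le C(\log n)^{C'}a$ with probability approaching one, simultaneously over all free indices. The exponent $C'$ is always absolute.

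Apply B3(a) to the coordinates with $|a_i|\le1/p$, and use $|a_i|\le pa_i^2$ for the others. This gives
$$
\mathbb E\exp(a'\psi_t)\le\exp(p\|a\|^2),\qquad a\in\mathbb R^N. \tag{A.1}
$$
Hence $\|\Sigma\|_{\rm op}\le2p$ and $\mathbb E(a'\psi_t)^4\le C\|a\|^4$. Expanding B3(a) around zero also gives $\operatorname{Var}\sum_ig_i(u_{it})\le2p\sum_i\mathbb Eg_i(u_{it})^2$ for bounded $g_i$.

Choose $q=O(\log n)$ with $T\beta(q)\to0$. Berbee's (1979) coupling provides vectors $u_t^*$ with the same laws as the $u_t$, independent within each residue class modulo $q$, such that $P(u_t^*\ne u_t)\le\beta(q)$. Thus $u^*=u$ with probability approaching one.

**Lemma A.1.** *Consider a nonrandom finite family of arrays $g=(g_{it})$ of bounded functions, with numbers $M_g\ge1$ such that $\sum_ge^{-M_g}\le1$. Let $V_g=\sum_{i,t}\mathbb Eg_{it}(u_{it})^2$ and $b_g=\max_{i,t}\sup|g_{it}|$. Then, simultaneously over the family,*
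$$
\sum_{i,t}\big[g_{it}(u_{it})-\mathbb Eg_{it}(u_{it})\big]\preceq\sqrt{M_gV_g}+M_gb_g .
$$

*Proof.* Let $Z$ be the sum computed from $u^*$. Hölder's inequality over the residue classes and B3(a) give $\mathbb Ee^{xZ}\le e^{pqx^2V_g}$ for $|x|\le1/(pqb_g)$. Therefore
$$
P\big(|Z|>2\sqrt{pqV_gy}+2pqb_gy\big)\le2e^{-y}.
$$
Take $y=M_g+\log n$ and sum over $g$. ∎

In particular, for polynomially many nonrandom arrays $c$,
$$
\langle c,\psi\rangle\preceq\|c\|. \tag{A.2}
$$
Call a nonrandom family of $N\times T$ arrays *tame* if it has an $n^{-5}$-net in $\|\cdot\|_\infty$ of log-cardinality $O(n\log n)$. This holds if the arrays depend on $O(n)$ binary choices and on $O(n)$ bounded parameters with a Lipschitz constant polynomial in $n$. The sets $\mathcal C_l$ and the set of possible values of $\widehat d$ are tame. Applying Lemma A.1 to a net gives, uniformly over a tame family,
$$
\langle c,\psi\rangle\preceq\sqrt n\|c\|+n\|c\|_\infty+1. \tag{A.3}
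$$

Operator norms are bounded through sums over rectangles, as in Bollobás and Nikiforov (2004):
$$
\|Z\|_{\rm op}\le C\log n\,\max_{I,J}\frac{\big|\sum_{(i,t)\in I\times J}Z_{it}\big|}{\sqrt{|I||J|}}. \tag{A.4}
$$
Indeed, a nonnegative unit vector with decreasing entries equals $\sum_j(x_j-x_{j+1})1_{\{1,\dots,j\}}$, and
$$
\sum_j(x_j-x_{j+1})\sqrt j=\sum_jx_j(\sqrt j-\sqrt{j-1})\le\sqrt{1+\log n}.
$$
Apply this to the positive and negative parts of both singular vectors. For rectangles, Lemma A.1 applies with $M_g=(|I|+|J|+2)\log n$. Together with (A.4), it gives $\|\psi\|_{\rm op}\preceq\sqrt n$.

### A.2 Expansion of QFA and its scores

Let $C_0=\Lambda_0F_0'$, $\delta=\widehat C-C_0$ and $\kappa=n^{-1/5}$. I use the following standard consequence of Wedin (1972). If a rank-$r$ matrix has singular values and gaps of order $n$, a perturbation $Z$ with $\|Z\|=o(n)$ changes its normalized loadings and factors by at most $C\|Z\|/\sqrt n$, up to signs.

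**Lemma A.2.** *$\|\delta\|\preceq\sqrt n$, $\|\widehat\Lambda-\Lambda_0\|+\|\widehat F-F_0\|\preceq1$, and $\|\widehat d-d\|\preceq n^{3/4}$. With probability approaching one, the rows of $\widehat\Lambda$ and $\widehat F$ are within $\kappa$ of their true values.*

*Proof.* Let $(\tau',l)$ be $(\tau,r)$ or $(\tau\pm h,k)$, and let $Q(\tau')+Z\in\mathcal C_l$. The excess loss in cell $(i,t)$ is at most $|Z_{it}|\le2B^2$ in absolute value. By B2 and convexity, its mean is at least $cZ_{it}^2$. By Lemma A.1 on a net, the total excess loss is at least $c\|Z\|^2-\widetilde O(\sqrt n\|Z\|+n)$. Hence
$$
\|\widehat C(\tau',l)-Q(\tau')\|\preceq\sqrt n .
$$
This gives the first two bounds. The population difference quotient equals $1/d_{it}+O(h)$, so $\|\widehat d-d\|\preceq\sqrt n/h+nh=2n^{3/4}$.

The rows of $\widehat\Lambda$ and $\widehat F$ are bounded, because $\|\widehat C\|_\infty\le B^2$ and both normalized Gram matrices are well conditioned. Let $I$ and $J$ be the sets of units and dates whose estimation error exceeds $\kappa$. Then $|I|+|J|\preceq n^{2/5}$. Replace these rows of $\widehat\Lambda$ and $\widehat F$ by their true values. By B1, the resulting product $\widetilde C$ lies in $\mathcal C_r$.

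Uniformly over $i$ and bounded $\lambda$, Lemma A.1 with $M_g=O(\log n)$ gives
$$
\sum_t\big[\rho_\tau(x_{it}-\lambda'f_{0t})-\rho_\tau(u_{it})\big]\ge cn\|\lambda-\lambda_{0i}\|^2-\widetilde O(\sqrt n).
$$
Replacing $F_0$ by any $F$ with $\|F-F_0\|\preceq1$ changes the left side by $\widetilde O(\sqrt n)$. For $i\in I$, the excess loss of row $i$ is therefore at least $cn^{3/5}-\widetilde O(\sqrt n)$ under $\widehat C$, and it is $\widetilde O(\sqrt n)$ under $\widetilde C$. The same holds for the columns in $J$.

The two matrices agree outside these rows and columns, and the cells counted twice contribute at most $C|I||J|$. The loss of $\widehat C$ thus exceeds that of $\widetilde C$ by at least $(|I|+|J|)(cn^{3/5}-\widetilde O(\sqrt n))$. Since $\widehat C$ is a minimizer, $I$ and $J$ are empty. ∎

Define $\Lambda_1$ and $F_1$ by their rows
$$
\lambda_{1i}=\Big(\sum_td_{it}f_{0t}f_{0t}'\Big)^{-1}\sum_t\psi_{it}f_{0t},\qquad
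f_{1t}=(\Lambda_0'D_t\Lambda_0)^{-1}\Lambda_0'\psi_t,
$$
and let $\Delta=\Lambda_1F_0'+\Lambda_0F_1'$. By (A.2), these rows and $\|\Delta\|_\infty$ are $\widetilde O(n^{-1/2})$.

**Lemma A.3.** *$\|\delta-\Delta\|\preceq n^{9/20}$, and $\|\widehat\Lambda-\Lambda_0-\Lambda_1\|+\|\widehat F-F_0-F_1\|\preceq n^{-1/20}$.*

*Proof.* The excess loss of $C_0+Z$ in cell $(i,t)$ is
$$
-\psi_{it}Z_{it}+\int_0^{Z_{it}}\big(\mathbb I\{u_{it}\le y\}-\mathbb I\{u_{it}\le0\}\big)\,dy .
$$
The integral is bounded by $|Z_{it}|$, has mean $d_{it}Z_{it}^2/2+O(|Z_{it}|^3)$, and has second moment $O(|Z_{it}|^3)$. Let $L(Z)=\langle d\circ Z,Z\rangle/2-\langle\psi,Z\rangle$. By Lemma A.1 on a net of $\mathcal C_r$, the total excess loss equals $L(Z)+\widetilde O(n^{9/10})$ whenever $\|Z\|\preceq\sqrt n$ and $\|Z\|_\infty\le C\kappa$.

This applies to $\widehat C$ and to $C^*=(\Lambda_0+\Lambda_1)(F_0+F_1)'$, which lies in $\mathcal C_r$ with probability approaching one. Let $\delta_1=(\widehat\Lambda-\Lambda_0)F_0'+\Lambda_0(\widehat F-F_0)'$. Both $\delta-\delta_1$ and $C^*-C_0-\Delta$ have rank at most $r$ and norm $\widetilde O(1)$. Dropping them changes $L$ by $\widetilde O(\sqrt n)$. Minimality of $\widehat C$ gives
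$$
c\|\delta_1-\Delta\|^2+\langle d\circ\Delta-\psi,\delta_1-\Delta\rangle\le L(\delta_1)-L(\Delta)\le\widetilde O(n^{9/10}). \tag{A.5}
$$
By the definition of $\lambda_{1i}$, row $i$ of $(d\circ\Delta-\psi)F_0$ is $\sum_td_{it}(\lambda_{0i}'f_{1t})f_{0t}'$. This is a linear form in $\psi$ with nonrandom coefficients of order $1/n$, so it is $\widetilde O(1)$ by (A.2). The same holds for the rows of $(d\circ\Delta-\psi)'\Lambda_0$.

The projection of $d\circ\Delta-\psi$ onto the space of matrices $\Lambda F_0'+\Lambda_0F'$ therefore has norm $\widetilde O(1)$. That space contains $\delta_1-\Delta$, so (A.5) proves the first claim.

By (A.2), $F_0'F_1$ and $\Lambda_0'\Lambda_1$ are $\widetilde O(1)$. Hence $(\Lambda_0+\Lambda_1,F_0+F_1)$ satisfies the normalization up to $\widetilde O(1/n)$. Because the limiting eigenvalues are distinct, a change of coordinates $I_r+\widetilde O(1/n)$ normalizes it exactly. Wedin's bound, applied to $C^*$ and $\widehat C$, gives the second claim. ∎

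Let $F_{it}$ be the distribution function of $u_{it}$, and set
$$
E_{it}=\mathbb I\{u_{it}\le\delta_{it}\}-\mathbb I\{u_{it}\le0\}-[F_{it}(\delta_{it})-\tau].
$$

**Lemma A.4.** *The estimated scores satisfy $\widehat\psi=\psi-d\circ\Delta-E+\varrho$, where*
$$
\|\varrho\|\preceq n^{9/20},\qquad\|E\|_{\rm op}\preceq n^{2/5},\qquad\|\widehat\psi-\psi\|^2\preceq n^{3/2}.
$$
*Uniformly over a tame family with $\|c\|_\infty\le b$, where $1/n\le b\le1$,*
$$
\langle c,E\rangle\preceq\Big(n\sum_{i,t}c_{it}^2|\delta_{it}|\Big)^{1/2}+nb. \tag{A.6}
$$

*Proof.* By B2, $|\varrho_{it}|\le C|\delta_{it}-\Delta_{it}|+C\Delta_{it}^2$, and Lemma A.3 gives the bound on $\varrho$.

For (A.6), replace $c$ and $\delta$ by net points $c^0$ and $\delta^0$. The indicators change only where $|u_{it}-\delta^0_{it}|\le n^{-5}$. By Lemma A.1 there are $\widetilde O(n)$ such cells, uniformly over the net. At the net points, (A.6) is Lemma A.1 with $V_g\le C\sum(c^0_{it})^2|\delta^0_{it}|$. In the same way,
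$$
\|\widehat\psi-\psi\|^2\le\sum_{i,t}\mathbb I\{|u_{it}|\le|\delta_{it}^0|+n^{-5}\}\preceq\sum_{i,t}|\delta_{it}|+n\preceq n^{3/2}.
$$

It remains to bound $\|E\|_{\rm op}$ through (A.4). Consider a rectangle of area $a=|I||J|$. If $a\ge n^{6/5}$, then (A.6) bounds its sum by $\widetilde O(\sqrt{n\kappa a}+n)=\widetilde O(n^{2/5}\sqrt a)$.

If $a<n^{6/5}$, the sum is at most $K+C\kappa a$ in absolute value, where $K$ counts the cells of the rectangle with $|u_{it}|\le C\kappa$. Lemma A.1 over rectangles gives $K\preceq\kappa a+\max\{|I|,|J|\}$. Applied to whole rows and columns with $M_g=O(\log n)$, it gives $K\preceq\kappa n\min\{|I|,|J|\}$. Combining the two bounds,
$$
K\preceq\kappa a+\sqrt{\kappa na}\le2n^{2/5}\sqrt a .\qquad∎
$$

### A.3 Proof of Theorem 1

*Projections.* Let $V_t=D_t\Lambda_0/\sqrt N$ and $U_t=V_t(V_t'V_t)^{-1}$, so that $\Pi_t=U_tV_t'$. Define $\widehat V_t$ and $\widehat U_t$ from the estimates, and let $\eta_t=\|\widehat V_t-V_t\|$. By Lemma A.2,
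$$
\sum_t\eta_t^2\preceq\sqrt n,\qquad\sum_t\eta_t\preceq n^{3/4}.
$$
Because the densities are clipped, the singular values of every $\widehat V_t$ lie between $c/\log n$ and $C\log n$. Hence $\|\widehat U_t\|\preceq1$ and $\|\widehat U_t-U_t\|+\|\widehat\Pi_t-\Pi_t\|\preceq\eta_t$.

*Corrected scores.* Let $v_t=D_t\Lambda_0f_{1t}$ and $g_t=D_t\Lambda_1f_{0t}$. By Lemma A.4,
$$
\widehat\psi_t=\psi_t-v_t-g_t-E_t+\varrho_t,
$$
where $\Pi_tv_t=v_t$ and $\|v_t\|+\|g_t\|\preceq1$. Set $z_t=\Pi_t(\psi_t-v_t)$ and $\widehat z_t=\widehat\Pi_t\widehat\psi_t$. By (A.1), $\max_t\|z_t\|$ and $\max_t\|V_t'\psi_t\|$ are $O_P(\sqrt{\log n})$. Now
$$
\begin{aligned}
\widehat z_t-z_t={}&\widehat U_t(\widehat V_t-V_t)'\psi_t+(\widehat U_t-U_t)V_t'\psi_t-(\widehat\Pi_t-\Pi_t)(v_t+g_t)\\
&-U_tV_t'g_t-\widehat U_t\widehat V_t'E_t+\widehat\Pi_t\varrho_t .
\end{aligned}
$$
Sum the norms of these six terms over $t$.

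- For the first, apply (A.3) to the tame arrays $c_{it}=\pm(\widehat V_t-V_t)_{il}$, with $l\le r$ and one free sign per date. Since $\|c\|^2\preceq\sqrt n$ and $\|c\|_\infty\preceq n^{-1/2}$, the sum is $\widetilde O(n^{3/4})$.
- The second and third contribute $\widetilde O(\sum_t\eta_t)=\widetilde O(n^{3/4})$.
- For a nonrandom unit vector $x$, the quantity $x'g_t$ is a linear form in $\psi$ whose coefficients have norm $O(n^{-1/2})$. By (A.2), the fourth term contributes $\widetilde O(\sqrt n)$.
- For the fifth, (A.6) with $c_{it}=\pm(\widehat V_t)_{il}$ gives $\widetilde O(n^{3/4})$.
- The sixth contributes at most $\sqrt T\|\varrho\|\preceq n^{19/20}$.

The map $z\mapsto[z]$ is 1-Lipschitz and, with probability approaching one, fixes every $z_t$. Therefore
$$
\sum_t\|[\widehat z_t]-z_t\|^2\le2\log n\sum_t\|\widehat z_t-z_t\|\preceq n^{19/20}.
$$
Let $\widehat Y$, $Y$ and $G$ have columns $\widehat y_t$, $P_t\psi_t$ and $g_t$. Since $\psi_t-v_t-z_t=P_t\psi_t$, it follows that
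$$
\|\widehat Y-Y+G\|_{\rm op}\preceq n^{19/40},\qquad\|Y\|_{\rm op}+\|\widehat Y\|_{\rm op}\preceq\sqrt n. \tag{A.7}
$$

*Inversion.* Fix a symmetric $W$. Let $J=\Lambda_0W\Lambda_0'/N$ and $A=(\mathcal A+\epsilon)^{-1}(J)$, with estimated versions $\widehat J$ and $\widehat A$. By self-adjointness,
$$
\operatorname{tr}(W\widehat\Omega)=\langle\widehat A,\widehat Y\widehat Y'\rangle/T,\qquad\operatorname{tr}(W\Omega)=\langle J,\Sigma\rangle.
$$
With respect to the Frobenius norm, $\widehat{\mathcal A}-\mathcal A$ has operator norm at most $2T^{-1}\sum_t\|\widehat\Pi_t-\Pi_t\|\preceq n^{-1/4}$. Also $\|A\|\le C/\epsilon$ and $\|\widehat J-J\|_*\preceq n^{-1/2}$. The resolvent identity gives $\|\widehat A-A\|\preceq\epsilon^{-2}n^{-1/4}$.

These bounds also hold in the nuclear norm, which is what allows $N\asymp T$. Let $\mathcal K(S)=S-\mathcal A(S)$. Each $S-P_tSP_t$ has rank at most $2r$ and norm at most $\|S\|$, so $\|\mathcal K(S)\|_*\le\sqrt{2r}\|S\|$. From $(1+\epsilon)A=J+\mathcal K(A)$,
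$$
\|A\|_*\le C(1+\|A\|)\le C/\epsilon. \tag{A.8}
$$
Similarly,
$$
(1+\epsilon)(\widehat A-A)=\widehat J-J+\widehat{\mathcal K}(\widehat A-A)+(\widehat{\mathcal K}-\mathcal K)(A).
$$
The last term is an average of matrices of rank at most $4r$ and norm at most $2\|\widehat\Pi_t-\Pi_t\|\|A\|$. Hence $\|\widehat A-A\|_*\preceq\epsilon^{-2}n^{-1/4}$. By (A.7), replacing $\widehat A$ by $A$ changes $\operatorname{tr}(W\widehat\Omega)$ by the same order.

*Sampling error.* Write $A=\sum_j\alpha_jx_jx_j'$ with nonrandom orthonormal $x_j$. As noted above, $x_j'g_t\preceq n^{-1/2}$, so $\|G'x_j\|\preceq1$. By (A.7) and (A.8),
$$
\langle A,\widehat Y\widehat Y'-YY'\rangle/T\preceq\epsilon^{-1}n^{-1/40}.
$$
The quantity $\langle A,YY'\rangle/T$ is the average of the variables $\sum_j\alpha_j(x_j'P_t\psi_t)^2$, and its mean is $\langle\mathcal A(A),\Sigma\rangle$ by B3(c). By (A.1), each variable has second moment at most $C\|A\|_*^2$. Computed from $u^*$, the average therefore has variance at most $Cq/(T\epsilon^2)$.

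All these errors vanish when $\epsilon\ge n^{-1/50}$. Since $\mathcal A(A)=J-\epsilon A$, (A.8) gives
$$
\big|\operatorname{tr}[W(\widehat\Omega-\Omega)]\big|\le\epsilon\|A\|_*\|\Sigma\|_{\rm op}+o_P(1)\le C\|\epsilon A\|+o_P(1). \tag{A.9}
$$
As $\|\epsilon A\|\le\|J\|\le C$, this proves $\widehat\Omega=O_P(1)$.

*Bias.* Let $\sigma_n$ be the spectral measure of $\mathcal A$ at $J$, so that
$$
\|\epsilon A\|^2=\int_{[0,1]}\Big(\frac{\epsilon}{x+\epsilon}\Big)^2d\sigma_n(x).
$$
Let $\sigma_\infty$ be the spectral measure of $\mathcal A_\infty(S)=\int P_sSP_s\,d\nu(s)$ at $J_\infty=\sum_{j,l}W_{jl}\lambda_j\otimes\lambda_l$.

The $l$th moment of $\sigma_n$ is the average over $(t_1,\dots,t_l)$ of $\operatorname{tr}(WZWZ')$, where $Z=\Lambda_0'P_{t_1}\cdots P_{t_l}\Lambda_0/N$. This is a fixed continuous function of the Gram matrix of $\Lambda_0/\sqrt N,V_{t_1},\dots,V_{t_l}$. By (V) and compactness, that Gram matrix approaches its $L^2(\mu)$ counterpart uniformly in the states. Hence all moments converge, and $\sigma_n\to\sigma_\infty$ weakly.

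The integrand increases with $\epsilon$. Bounding it by its value at a fixed $\epsilon'>0$ and then letting $\epsilon'\downarrow0$ gives $\limsup\|\epsilon A\|^2\le\sigma_\infty(\{0\})$.

Finally, $\langle S,\mathcal A_\infty(S)\rangle=\int\|P_sSP_s\|^2d\nu(s)$. By continuity and full support, the kernel of $\mathcal A_\infty$ consists of the invisible operators. If $W\in\mathcal N^\perp$, then $\langle J_\infty,S\rangle=\operatorname{tr}(WM(S))=0$ on this kernel. So $\sigma_\infty(\{0\})=0$, and (A.9) completes the proof. ∎

### A.4 Proofs of Propositions 1 and 2

*Proposition 1.* (a) Let $s$ and $s'$ represent the two profiles, which may coincide. For any $r\times r$ matrix $G$, add the kernel $d(\xi,s)\lambda(\xi)'G\lambda(\xi')d(\xi',s')$ to its transpose. The resulting operator $S$ is invisible, and
$$
M(S)=\Psi(s)G\Psi(s')+\Psi(s')G'\Psi(s).
$$
Every symmetric matrix has this form.

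(b) Call the three spaces $\mathcal V_1,\mathcal V_2,\mathcal V_3$. Their sum is direct, so any $x\in L^2(\mu)$ can be written as $x_1+x_2+x_3$ with $x_j\perp\mathcal V_l$ for $l\ne j$. For any $j$ and $l$, one of the three spaces is orthogonal to both $x_j$ and $x_l$. An invisible $S$ therefore has $\langle x_j,Sx_l\rangle=0$ for all $j,l$, so $S=0$.

(c) If $S$ is invisible, it has finite rank, and its quadratic form vanishes on each hyperplane $\mathcal V_s^\perp$. The form is then divisible by the linear form that defines the hyperplane. A nonzero quadratic form cannot have three nonproportional linear factors, which proves sufficiency. If there are at most two distinct spaces $\mathcal V_s$, the construction in (a) gives $\mathcal N\ne\{0\}$. ∎

*Proposition 2.* In both cases there is a constant $p_0$ such that, for nonnegative functions $\phi_i$,
$$
\mathbb E\prod_i\phi_i(u_{it})\le\prod_i\big(\mathbb E\phi_i(u_{it})^{p_0}\big)^{1/p_0}.
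$$
In case (i), this is Hölder's inequality over the classes of a proper coloring, as in Janson (2004). In case (ii), it holds whenever the correlation matrix $R$ has largest eigenvalue at most $p_0$ (Chen, Dafnis and Paouris, 2015, Theorem 1). Take $\phi_i=\exp(g_i-\mathbb Eg_i)$ and use $e^x\le1+x+x^2$ for $|x|\le1$. This gives B3(a) with $p=2p_0$.

For the remaining claims, write $\psi_{it}=\sum_{l\ge1}c_lH_l(e_{it})$, where $e_t\sim N(0,R)$, the $H_l$ are Hermite polynomials, and $c_1\ne0$. Then $\Sigma=\sum_ll!\,c_l^2R^{\circ l}$. This matrix does not depend on $t$, and $\Sigma-c_1^2R$ is positive semidefinite. Also $\|R^{\circ l}\|_{\rm op}\le p_0$ by Schur's inequality.

Take weights $|w_i|\le C/\sqrt N$, and let $D=\mathrm{diag}(w)$. The $l$th chaos component of $w'\psi_t$ has variance at most $Cl!\,c_l^2$. For $0<j<l$, the squared norm of its $j$th contraction is
$$
c_l^4\operatorname{tr}\big[(DR^{\circ j}DR^{\circ(l-j)})^2\big]=O(1/N).
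$$
Convergent, uniformly summable chaos variances and vanishing contractions imply asymptotic normality (Nourdin and Peccati, 2012, Theorem 6.3.1). Applying this along subsequences proves B4. ∎

### A.5 Proof of Theorem 2

In the reduced sample, a change of coordinates $I_r+\widetilde O(1/n)$ restores the normalization in B1. Let $\Theta=\check\Lambda-\Lambda_0$, with rows $\theta_i'$. By Lemmas A.2 and A.3 and by (A.2), the rows of $\check\Lambda$ are bounded and
$$
\|\Theta\|\preceq1,\qquad\|V_t'\Theta\|\preceq n^{-1/20}.
$$
The joint law of $u_t$ and the reduced sample is within $3\beta(\lfloor\log^2n\rfloor)=o(1)$ of the product law in total variation. We may therefore treat them as independent and condition on $\check\Lambda$.

For fixed $v\in\mathbb R^r$, let $a_i(v)=\theta_i'f_{0t}+\check\lambda_i'v/\sqrt N$. The regression criterion at $f_{0t}+v/\sqrt N$, minus its value at $f_{0t}$, equals
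$$
-\frac{v'\check\Lambda'\psi_t}{\sqrt N}+\sum_i\int_{a_i(0)}^{a_i(v)}\big(\mathbb I\{u_{it}\le y\}-\mathbb I\{u_{it}\le0\}\big)\,dy .
$$
In the first term, $\check\Lambda$ may be replaced by $\Lambda_0$, because $\Theta'\psi_t/\sqrt N$ has mean zero and variance $O(\|\Theta\|^2/N)$. The sum has variance at most $CN^{-1}\sum_i(\|\theta_i\|+N^{-1/2})=o_P(1)$. By B2, its mean is
$$
\frac{v'\check\Lambda'D_t\Theta f_{0t}}{\sqrt N}+\frac{v'\check\Lambda'D_t\check\Lambda v}{2N}+O\Big(\frac{1+\|\Theta\|^2}{\sqrt N}\Big)=\tfrac12v'\Psi(s)v+o_P(1).
$$
The criterion is convex in $v$, so this pointwise quadratic approximation carries over to the minimizer (Pollard, 1991):
$$
\sqrt N(\check f_t-f_{0t})=\Psi(s)^{-1}\Lambda_0'\psi_t/\sqrt N+o_P(1).
$$

The residual vector at date $t$ differs from $u_t$ by $\widetilde O(1)$ in norm, so only $\widetilde O(n^{2/3})$ coordinates differ by more than $n^{-1/3}$. Only $O_P(n^{2/3})$ of the $|u_{it}|$ lie within $n^{-1/3}$ of $h$. Both counts are $o_P(Nh)$, so the residuals in $\check\Psi_t$ may be replaced by the errors. The resulting matrix has conditional mean $\Psi(s)+o_P(1)$ and variance $O(1/(Nh))$. Hence $\check\Psi_t\to_p\Psi(s)$.

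B4 and Theorem 1 now give the first claim. The second follows by passing to subsequences along which $s_t$ converges. ∎

### A.6 Proof of Theorem 3

*An invisible matrix.* Choose an invisible $S$ with $w=\operatorname{tr}(WM(S))\ne0$. With $\Pi_s=I-P_s$,
$$
S=\Pi_sS(I-\Pi_s/2)+(I-\Pi_s/2)S\Pi_s .
$$
So $S$ has finite rank, and for every $s$ it is a sum of tensors $v\otimes b+b\otimes v$ with $v\in\mathcal V_s$ and $b\in\operatorname{range}(S)+\mathcal V_s$.

Since $\mu$ has full support, $C(\mathcal U)$ embeds in $L^2(\mu)$. Define a linear map $L$ on $C(\mathcal U)+\operatorname{range}(S)$ as the identity on $C(\mathcal U)$ and, on a finite-dimensional complement, as the orthogonal projection onto the span of the components of $\lambda$. Then $(L\otimes L)S$ is a continuous kernel $S(\xi,\xi')$ with the same value of $M$. It has representations of the above form that hold pointwise.

Consequently, the matrix $S_n=(S(\xi_i,\xi_j)/N)_{i,j}$ satisfies
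$$
P_tS_nP_t=0\ \text{ for all }t,\qquad\|S_n\|_\infty\le C/n,\qquad\langle J,S_n\rangle\to w,
$$
where $J=\Lambda_0W\Lambda_0'/N$. Let $S_n^\circ$ be $S_n$ with its diagonal set to zero, and let $\theta>0$ be a small constant.

*Models.* Let $z_\tau$ be the standard normal $\tau$-quantile and $\phi_\tau$ the normal density there. For a correlation matrix $R$ with $\|R-I\|_{\rm op}\le1/2$, let the $e_t$ be independent $N(0,R)$, and set
$$
x_{it}=\lambda_{0i}'f_t+\phi_\tau(e_{it}-z_\tau)/d_{it},\qquad f_t=\sqrt{1-b^2}\,f_{0t}+b\zeta_t .
$$
The $\zeta_t$ define a prior on the factors. They are i.i.d. and independent of the errors, with mean zero, identity covariance, and a compactly supported density whose square root is Lipschitz. Fix $b>0$ so that $\|b\zeta_t\|\le b_0/4$.

With probability approaching one, $\|F'F/T-I_r\|\le n^{-1/4}$. On this event, a change of coordinates tending to $I_r$ gives B1 and (V). The errors have $\tau$-quantile zero and density $d_{it}$ there, and B3 holds by Proposition 2.

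To check the rest of B2, note that $(1/d_{it})$ is a limit of difference quotients of the original $Q(\cdot)$. It thus has rank at most $2k$ and bounded entries. Expressing its rows in a basis of rows of maximal volume gives a factorization with bounded rows. So B2 holds with $r+2k$ factors in a sufficiently small neighborhood of $\tau$.

Let $\mathbb P_R$ be the law of the data after averaging over the $\zeta_t$. If $\|R-I\|_{\rm op}>1/2$, set $\mathbb P_R=\mathbb P_I$.

*The factors absorb $S_n$.* I claim that, if $\|R-I\|_{\rm op}\le1/4$, then
$$
d_{\rm TV}(\mathbb P_R,\mathbb P_{R+\theta S_n^\circ})\le C\theta. \tag{A.10}
$$
Replacing the covariance $R+\theta S_n^\circ$ by $R+\theta S_n$ costs a Kullback–Leibler divergence of at most $CT\theta^2\sum_i(S_n)_{ii}^2\le C\theta^2$. It is therefore enough to compare $e\sim N(0,R)$ with $\tilde e\sim N(0,R+\theta S_n)$.

The vectors $P_te$ and $P_t\tilde e$ have the same law, so couple them to be equal. Given this common value, the remaining $r$ coordinates are Gaussian. Their regression coefficients and conditional covariance matrices differ by $O(\theta)$ in Frobenius norm, and the conditional covariances are well conditioned. Using the same standard normal innovations for both gives $\mathbb E\|\tilde e-e\|^2\le C\theta^2$.

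Since $\tilde e-e$ lies in the column space of $D_t\Lambda_0$, we can write $\tilde e-e=D_t\Lambda_0\upsilon/\phi_\tau$ with $\mathbb E\|\upsilon\|^2\le C\theta^2/N$. Replacing $e$ by $\tilde e$ thus has the same effect on $x_t$ as replacing $f_t$ by $f_t+\upsilon$.

Given $(e,\tilde e)$, this shift changes the law of $f_t$ by at most $C\|\upsilon\|^2$ in squared Hellinger distance. By convexity and data processing, the squared Hellinger distance between the two laws of $x_t$ is at most $C\theta^2/N$. Summing over the independent dates proves (A.10).

*A sparse prior.* Let $a=\sqrt{\log n/n}$ and $K=\lceil C_1\log n\rceil$, where the absolute constant $C_1$ is chosen below. Fix $i<j$, and let $y=\theta(S_n)_{ij}/2$.

Bernstein's inequality states that a polynomial $g$ of degree at most $K$ satisfies $|g'(x)|\le K(a^2-x^2)^{-1/2}\max_{[-a,a]}|g|$. If $g$ is odd, it follows that
$$
|g(y)|\le\frac{2K|y|}{a}\max_{[0,a]}|g|.
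$$
By the Hahn–Banach and Riesz theorems, evaluation at $y$ is represented on these odd polynomials by a signed measure on $[0,a]$ with total variation at most $2K|y|/a$. Reflect its negative part to $[-a,0]$ to obtain a positive measure with the same integrals of odd functions. Add a unit atom at $-y$ and normalize. The odd moments of the resulting law vanish up to order $K$.

Let $X_{ij}-y$ have this law, independently over pairs. Then
$$
|X_{ij}|\le2a,\qquad\mathbb EX_{ij}=y,\qquad P(X_{ij}\ne0)\le\pi_n:=\frac{C\theta K}{na},
$$
and $X_{ij}$ and $2y-X_{ij}$ have the same first $K$ moments. Extend $X$ to a symmetric matrix with zero diagonal. By the binomial Chernoff bound, with probability approaching one every row of $I\pm X$ has at most $1+2N\pi_n$ nonzero entries. This is at most $c_0\sqrt{n\log n}$ for small $\theta$.

*Moment matching.* Pass from $X$ to $\theta S_n^\circ-X$ by changing the law of one pair at a time. Every intermediate matrix has mean $\theta S_n^\circ/2$ and independent entries above the diagonal, bounded by $2a$ and with variances at most $4a^2\pi_n$. By the matrix Bernstein inequality (Tropp, 2012), its distance from the mean exceeds $1/8$ in operator norm with probability at most
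$$
2N\exp\{-c/(Na^2\pi_n+a)\}\le e^{-n^{1/3}}.
$$
For small $\theta$, its operator norm is therefore at most $1/4$ outside an event of that probability.

Consider the step that changes the pair $(i,j)$, and condition on the other entries. Let $R$ be the correlation matrix with this pair set to zero. Except with probability $e^{-n^{1/3}}$, $\|R-I\|_{\rm op}\le1/3$. Let $p_x$ be the joint density of $e_1,\dots,e_T$ when the pair is set to $x$. It extends analytically to complex $|x|\le4a$.

After whitening by $R$, the perturbation has two nonzero eigenvalues $x\gamma_1$ and $x\gamma_2$, with $|\gamma_l|\le3/2$. Gaussian integration gives
$$
\int|p_x|=\prod_{l=1}^2\left(\frac{|1+x\gamma_l|}{\operatorname{Re}(1+x\gamma_l)}\right)^{T/2}\le e^{CT|x|^2}\le n^{C_2},
$$
where $C_2$ is absolute. By Cauchy's formula, the $l$th Taylor coefficient of $p_x$ has $L^1$ norm at most $n^{C_2}(4a)^{-l}$.

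The two laws of $x$ are supported on $[-2a,2a]$ and share $K$ moments. Their mixtures of $p_x$ thus differ by at most $n^{C_2}2^{-K}$ in total variation. This is at most $n^{-3}$ for large $C_1$. Sum over all pairs, and then apply (A.10) with $R=I-X$. For small $\theta$ and large $n$,
$$
d_{\rm TV}\big(\mathbb E\,\mathbb P_{I+X},\ \mathbb E\,\mathbb P_{I-X}\big)\le C\theta+o(1)\le\tfrac14 . \tag{A.11}
$$

*Separation.* For $i\ne j$, the Hermite expansion gives $\Sigma_{ij}=\phi_\tau^2R_{ij}+O(R_{ij}^2)$. Moreover, $\|J\|_\infty\le C/n$, $\mathbb E\|X\|^2/n\le Cna^2\pi_n\to0$, and $\operatorname{Var}\langle J,X\rangle\le Ca^2\pi_n\to0$. Under $R=I\pm X$, therefore,
$$
\operatorname{tr}(W\Omega)=\tau(1-\tau)\operatorname{tr}J\pm\tfrac12\theta\phi_\tau^2w+o_P(1).
$$
The change of coordinates that normalizes the factors affects only the $o_P(1)$ term.

*Conclusion.* Let $\mathcal M_n$ consist of the models above that satisfy (ii) and $\|F'F/T-I_r\|\le n^{-1/4}$. Both priors give $\mathcal M_n$ probability tending to one. Set $\delta_0=\theta\phi_\tau^2|w|/4$. An estimator violating (iii) would yield, along a subsequence, a test between the two priors with both error probabilities at most $1/3+o(1)$. This contradicts (A.11).

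For the mean model with $\tau=1/2$ and constant $d$, the matrix $\mathbb E[u_tu_t']$ is a constant multiple of $R$. The separation step then applies with this linear relation in place of the Hermite expansion. ∎

### A.7 Proofs of Proposition 3 and Corollary 1

Let $\widetilde\sigma=\psi\psi'/T$ and $Z=\widehat\sigma-\widetilde\sigma$. Hoeffding's inequality within the residue classes of the coupling gives $\|\widetilde\sigma-\Sigma\|_\infty\preceq n^{-1/2}$. By Lemma A.4,
$$
\|Z\|\le T^{-1}\|\widehat\psi-\psi\|\big(\|\widehat\psi\|_{\rm op}+\|\psi\|_{\rm op}\big)\preceq n^{1/4}.
$$
For a large enough power of $\log n$ in $\omega$, it follows that $\|\widetilde\sigma-\Sigma\|_\infty\le\omega/2$ with probability approaching one and that $\|Z\|^2/(N\omega)=o_P(1)$.

If $|Z_{ij}|\le\omega/2$, the thresholded entry has no error when $\Sigma_{ij}=0$, and an error of at most $2\omega$ otherwise. If $|Z_{ij}|>\omega/2$, its error is at most $4|Z_{ij}|\le8Z_{ij}^2/\omega$. The rows of $\widehat\Lambda$ are bounded, so
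$$
\Big\|\widehat\Omega^{\rm thr}-\frac{\widehat\Lambda'\Sigma\widehat\Lambda}{N}\Big\|\le Cm\omega+\frac{C\|Z\|^2}{N\omega}=o_P(1).
$$
Lemma A.2 and $\|\Sigma\|_{\rm op}\le2p$ give $\widehat\Lambda'\Sigma\widehat\Lambda/N-\Omega\to_p0$, which proves Proposition 3.

The first claim of Corollary 1 combines Theorems 1 and 3. The second combines Proposition 3 and Theorem 3. ∎

## References

Bai, J. (2003). Inferential theory for factor models of large dimensions. *Econometrica* 71.

Bai, J., and S. Ng (2006). Confidence intervals for diffusion index forecasts and inference for factor-augmented regressions. *Econometrica* 74.

Berbee, H. (1979). *Random Walks with Stationary Increments and Renewal Theory*. Mathematisch Centrum.

Bickel, P., and E. Levina (2008). Covariance regularization by thresholding. *Annals of Statistics* 36.

Bollobás, B., and V. Nikiforov (2004). Hermitian matrices and graphs: singular values and discrepancy. *Discrete Mathematics* 285.

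Cai, T., and J. Jin (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Annals of Statistics* 38.

Cai, T., and M. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39.

Cattaneo, M., M. Jansson, and W. Newey (2018). Inference in linear regression models with many covariates and heteroscedasticity. *Journal of the American Statistical Association* 113.

Chen, L., J. Dolado, and J. Gonzalo (2021). Quantile factor models. *Econometrica* 89.

Chen, S., and J. Feng (2026). Universal factor models. arXiv:2501.15761.

Chen, W.-K., N. Dafnis, and G. Paouris (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics* 280.

Fan, J., Y. Liao, and M. Mincheva (2013). Large covariance estimation by thresholding principal orthogonal complements. *Journal of the Royal Statistical Society B* 75.

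Gonçalves, S., and B. Perron (2020). Bootstrapping factor models with cross sectional dependence. *Journal of Econometrics* 218.He, Y., X.-B. Kong, L. Yu, and X. Zhang (2020). Separating common and idiosyncratic components without moment condition and on the weighted $L_1$ minimization path. arXiv:2006.08214.

Hendricks, W., and R. Koenker (1992). Hierarchical spline models for conditional quantiles and the demand for electricity. *Journal of the American Statistical Association* 87.

Janson, S. (2004). Large deviations for sums of partly dependent random variables. *Random Structures and Algorithms* 24.

Kotekal, S., and C. Gao (2024). Optimal estimation of the null distribution in large-scale inference. arXiv preprint.

Liu, X. (2026). Approximate quantile factor models. arXiv:2610.33461.

Nourdin, I., and G. Peccati (2012). *Normal Approximations with Malliavin Calculus*. Cambridge University Press.

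Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory* 7.

Rao, C. R. (1970). Estimation of heteroscedastic variances in linear models. *Journal of the American Statistical Association* 65.

Rigobon, R. (2003). Identification through heteroskedasticity. *Review of Economics and Statistics* 85.

Sentana, E., and G. Fiorentini (2001). Identification, estimation and testing of conditionally heteroskedastic factor models. *Journal of Econometrics* 102.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.

Wedin, P.-Å. (1972). Perturbation bounds in connection with singular value decomposition. *BIT* 12.
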